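\documentclass[a4paper]{amsart}
\usepackage{amsthm,amsfonts,amssymb,amsmath}
\usepackage{geometry}

\newcommand{\Prob}{{\mathrm{Prob}}}
\newcommand{\Aut}{{\mathrm{Aut}}}
\newcommand{\Jac}{{\mathrm{Jac}}}
\newcommand{\Sym}{{\mathrm{Sym}}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\BE}{{\mathbb {E}}}
\newcommand{\BF}{{\mathbb {F}}}
\newcommand{\BZ}{{\mathbb {Z}}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\CI}{\mathcal{I}}
\newcommand{\CJ}{\mathcal{J}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\om}{\overline{m}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark} \newtheorem{remark}[theorem]{Remark}
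\newtheorem{ques}[theorem]{Question}

\title[Error term along the random graph process]{Error term in the Cohen-Lenstra heuristic along the random graph process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Add the $N=\binom n2$ edges of the complete graph one at a time in random order, and observe the sandpile group modulo a fixed prime power. We prove that, once the first and last $n(\log n)^{25}$ steps are removed, the entire history is within $O(n^{-c})$ in total variation of the history produced by a stationary Markov chain on symmetric matrices. For $p$-ranks, this is the corank chain whose spectrum was determined by Xu and Zhu. Consequently, the error term in the Cohen-Lenstra count over this range has square-root size and is asymptotically Gaussian. For statistics of the $p$-rank, its variance is a sum over that spectrum.
\end{abstract}
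\maketitle

\section{Introduction}
\subsection{Cohen-Lenstra heuristic for graphs}
The heuristic of Cohen and Lenstra \cite{CL} weights a finite abelian group by the reciprocal of its number of automorphisms. It was formulated for class groups, and it has a counterpart for graphs.

Let $L(\Gamma)$ be the reduced Laplacian of a graph $\Gamma$, that is, the Laplacian with the row and column of one vertex (the sink) deleted. Its congruence class does not depend on the sink. Its cokernel $\Jac(\Gamma)$ is the Jacobian, or sandpile group, of $\Gamma$. If $\Gamma$ is connected, the order of this group is the number $\tau(\Gamma)$ of spanning trees, and $x^\top L(\Gamma)^{-1}y$ defines a perfect symmetric pairing on it. For a prime $p$, put $\Jac_p(\Gamma)=\Jac(\Gamma)\otimes\BZ_p$.

Let $G$ be a finite abelian $p$-group with a perfect symmetric pairing $\omega$. It was conjectured in \cite{CLP,CKLPW} that for an Erd\H{o}s-R\'enyi graph $\Gamma\in G(n,\rho)$ with fixed $0<\rho<1$,
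\[
\lim_{n\to\infty}\Prob\left(\Jac_p(\Gamma)\simeq(G,\omega)\right)=w(G,\omega):=\frac{\alpha(p)}{|G||\Aut(G,\omega)|},\qquad \alpha(p)=\prod_{i=1}^\infty(1-p^{1-2i}).
\]
Wood \cite{Wood} proved the resulting prediction for the groups, and Hodges \cite{Hodges} proved the conjecture with the pairings. See \cite{NW} for statistics involving all primes, and \cite{JLY} for sparse graphs.

\subsection{Error term and Markov chains}
For class groups, the heuristic concerns a count along one sequence of fields, and this count has an error term. Xu and Zhu \cite[Question 1]{XZ} ask whether the error term saves a power and what its leading behavior is. They approach this through the Markov chains that describe coranks of random matrices. For symmetric matrices over $\BF_p$, the chain is
\[
P_\sym(i,j)=\begin{cases}
p^{-i-1}, & \text{if } j=i+1,\\
p^{-i}-p^{-i-1}, & \text{if } j=i,\\
1-p^{-i}, & \text{if } j=i-1,\\
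0, & \text{otherwise},
\end{cases}
\]
with stationary distribution $\pi_\sym(i)=\alpha(p)/\prod_{j=1}^i(p^j-1)$. They prove that $P_\sym$ is a compact self-adjoint operator with eigenvalues $1$ and $\pm p^{-k}$, $k\geq1$ \cite[Section 4.3]{XZ}.

In \cite{XZ}, the time of the chain is the size of an auxiliary matrix, and the link with a counting problem is heuristic. We look for a natural sequence of groups that actually follows the chain. Let $N=\binom n2$, and let $\Gamma_0\subset\Gamma_1\subset\cdots\subset\Gamma_N$ be the random graph process: $\Gamma_0$ has $n$ vertices and no edges, and $\Gamma_{m+1}$ is obtained from $\Gamma_m$ by adding a uniformly chosen missing edge. For an interval $\CJ\subset\{0,\dots,N\}$, define the error term
\[
E(G,\omega;\CJ):=\#\{m\in\CJ:\Jac_p(\Gamma_m)\simeq(G,\omega)\}-w(G,\omega)|\CJ|.
\]

\begin{ques}\label{Q}
Does the $p$-rank of $\Jac(\Gamma_m)$ follow the chain $P_\sym$, and for how long? What is the size of $E(G,\omega;\CJ)$, and does the spectrum of $P_\sym$ appear in it?
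\end{ques}

\subsection{Main results}
Fix a prime $p$ and an integer $a\geq1$, and let $R=\BZ/p^a\BZ$.

\begin{definition}
Stable equivalence of symmetric matrices over $R$ is generated by $M\sim gMg^\top$ for invertible $g$, and $M\sim M\oplus U$ for invertible symmetric $U$. Let $[M]$ be the class of $M$, and $\CS$ the set of classes. To border $M$ is to replace it by $\left(\begin{smallmatrix}M&v\\v^\top&t\end{smallmatrix}\right)$, with $v$ and $t$ independent and uniform. Let $P([M],\cdot)$ be the distribution of the class of the bordered matrix.
\end{definition}

The transition matrix $P$ is well defined and has a unique stationary distribution $\pi$ (Lemma \ref{lem:basic}). For $a=1$, a class is just a corank and $P=P_\sym$. In general,
\[
X_m:=[L(\Gamma_m)\bmod p^a]
\]
determines $\Jac(\Gamma_m)\otimes R$. It also determines whether $\Jac_p(\Gamma_m)\simeq(G,\omega)$, provided that $a$ is large in terms of $G$. As in \cite{XZ}, $\|\cdot\|_{tv}$ denotes the $\ell^1$ norm. Put
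\[
\CI_n:=\{m\in\BZ: n(\log n)^{25}\leq m\leq N-n(\log n)^{25}\}.
\]

\begin{theorem}\label{thm:main}
Let $p$ be a prime and $a\geq1$. Let $\mu_n$ be the distribution of the sequence $(X_m)_{m\in\CI_n}$, and $\nu_n$ the distribution of a path of the same length of the stationary Markov chain with transition matrix $P$. There are $c,C>0$, depending only on $p$ and $a$, such that
\[
\|\mu_n-\nu_n\|_{tv}\leq Cn^{-c}.
\]
\end{theorem}

Thus every event, including one that involves all of the $(1-o(1))N$ times in $\CI_n$, has nearly the same probability for the graphs as for the chain. We obtain the following answer to the second part of Question \ref{Q}.

\begin{corollary}\label{cor:error}
Fix $(G,\omega)$. There is $\sigma(G,\omega)>0$ such that, for any intervals $\CJ_n\subset\CI_n$ with $|\CJ_n|\to\infty$, the ratio $E(G,\omega;\CJ_n)/|\CJ_n|^{1/2}$ converges in distribution to a centered Gaussian of variance $\sigma(G,\omega)^2$. For the whole process, with probability tending to one,
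\[
E(G,\omega;\{0,\dots,N\})=O\left(N^{1/2}(\log N)^{25}\right).
\]
\end{corollary}

Write $\eta_k(q)=\prod_{j=1}^k(1-q^{-j})$.

\begin{corollary}\label{cor:variance}
Let $\CJ_n$ be as above, and let $\varphi$ be a bounded real function on $\BZ_{\geq0}$ of $\pi_\sym$-mean zero. Let $\varphi_\lambda$ be its projection to the $\lambda$-eigenspace of $P_\sym$ in $L^2(\pi_\sym)$. Then $|\CJ_n|^{-1/2}\sum_{m\in\CJ_n}\varphi(\rk_p\Jac(\Gamma_m))$ converges in distribution to a centered Gaussian of variance
\[
\sum_{k\geq1}\ \sum_{\lambda=\pm p^{-k}}\frac{1+\lambda}{1-\lambda}\,\|\varphi_\lambda\|^2.
\]
For the number of $m\in\CJ_n$ with $p\nmid\tau(\Gamma_m)$, the limiting variance per step is
\begin{equation}\label{eq:var}
\alpha(p)^2\sum_{k\geq1}\frac{1}{p^k\,\eta_k(p^2)}\cdot\frac{p^{2k}+3}{p^{2k}-1}.
\end{equation}
\end{corollary}

For $p=2$, the value of \eqref{eq:var} is about $0.419$, whereas independent graphs would give about $0.244$. Theorem \ref{thm:main} also controls events that happen only a few times in the process.

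\begin{corollary}\label{cor:max}
Uniformly for integers $h\geq1$,
\[
\Prob\Big(\max_{m\in\CI_n}\rk_p\Jac(\Gamma_m)<h\Big)=\exp\left(-N\pi_\sym(h)\right)+o(1).
\]
In particular, with probability tending to one, the maximum is one of two consecutive integers of size $(2+o(1))(\log_pn)^{1/2}$.
\end{corollary}

\begin{remark}
Some initial segment must be removed in Theorem \ref{thm:main}, since $\Gamma_m$ is disconnected until $m$ is about $\frac12n\log n$. We have not optimized the exponent $25$. The modulus $p^a$ is fixed throughout, so we do not claim the same approximation for the history of the untruncated groups $\Jac_p(\Gamma_m)$.
\end{remark}

\subsection{Earlier work and method}
The results in \cite{Wood,Hodges,NW,JLY} concern one graph at a time, and we know of no earlier limit theorem for the joint distribution of the Jacobians along the process. Markov chains do arise from nested corners of a matrix. Lvov \cite{Lvov1,Lvov2} proved that the cokernels of the corners of a Haar $p$-adic matrix form a reversible Markov chain, provided that the pairing is retained in the symmetric case. Our $P$ is the version modulo $p^a$ of the chain in \cite{Lvov2}. Exposing one row at a time also gives quantitative universality for a single symmetric matrix \cite{Maples,NW,Shen}. Section \ref{sec:lap} follows that approach. It uses the decoupling of Costello, Tao and Vu \cite{CTV}, and the idea from \cite{NW} of resampling edges while keeping degrees fixed.

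The new difficulty is the length of the history. Given $\Gamma_m$, the distribution of $X_{m+1}$ is an average over $N-m$ missing edges. Square-root cancellation only shows that it is within about $(N-m)^{-1/2}$ of $P(X_m,\cdot)$, and the sum of the squares of these bounds over $\CI_n$ diverges. We therefore condition on less, namely on $\Gamma_{m-K}$ and $X_{m-K},\dots,X_m$, with $K\asymp\log n$. In the resulting second moment, the main contribution comes from two continuations of $\Gamma_{m-K}$ that share their last edge. This contribution is small, because each step between two graphs with $p\nmid\tau$ adds independent noise to the effective resistance of that edge modulo $p^a$.

Sections \ref{sec:chain} and \ref{sec:marked} develop the matrix model, and Section \ref{sec:lap} compares it with Laplacians. The main results are proved in Section \ref{sec:process}.

\section{Markov chain on stable classes}\label{sec:chain}
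\subsection{Basic properties}
From now on, $c>0$ and the implicit constants depend only on $p$ and $a$. The value of $c$ may change from line to line, and $n$ is large.

We write $M[A]$ for a principal submatrix. If $M[A]$ is invertible, then $M$ is stably equivalent to the Schur complement of $M[A]$. For $x=[M]$, let $r(x)$ be the corank of $M$ modulo $p$. A symmetric matrix of rank $t$ over a field has an invertible principal submatrix of size $t$. Hence $x$ has a representative of size $r(x)$, which vanishes modulo $p$. The only class with $r(x)=0$ is denoted by $0$.

Let $\chi(t)=\exp(2\pi it/p^a)$. For a quadratic form $Q(z)=\sum_{i\leq j}q_{ij}z_iz_j$ over $R$, put $\langle Q,M\rangle=\sum_{i\leq j}q_{ij}M_{ij}$, and let $\dot Q$ be the matrix of its polar form. Then
\[
\langle Q,zz^\top\rangle=Q(z),\qquad \langle Q,zy^\top+yz^\top\rangle=z^\top\dot Qy.
\]
The characters of the group of symmetric matrices are the functions $\chi(\langle Q,\cdot\rangle)$. We use repeatedly that, on a finite abelian group, the $tv$ distance from a distribution to the uniform one is at most the $\ell^2$ norm of its nontrivial Fourier coefficients.

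\begin{lemma}\label{lem:basic}
The matrix $P$ is well defined and has the following properties.
\begin{enumerate}
\item Every nonzero $P(x,y)$ is at least $|R|^{-r(x)-1}$.
\item $P([M],[M+vv^\top])>0$ for all $M$ and $v$.
\item The map $r$ sends $P$ to $P_\sym$.
\item $P$ is irreducible, aperiodic and positive recurrent. Its stationary distribution $\pi$ is the limit of the distribution of $[M]$, for $M$ uniform of growing size.
\end{enumerate}
\end{lemma}

\begin{proof}
Bordering is compatible with congruence. If we border $M\oplus U$ and take the Schur complement of $U$, we obtain a bordering of $M$. So $P$ is well defined. Parts (1) and (3) follow by bordering a representative of size $r(x)$. Part (2) holds because $M+vv^\top$ is a Schur complement in $\left(\begin{smallmatrix}M&v\\v^\top&-1\end{smallmatrix}\right)$. Finally, $P^t(0,\cdot)$ is the distribution of the class of a uniform matrix of size $t$, so every class can be reached from $0$. The rest of (4) follows from (3), since $r^{-1}(0)=\{0\}$.
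\end{proof}

In particular, $\pi(r\geq t)\ll p^{-t^2/2}$.

\subsection{Typical paths}
For $\bx=(x_0,\dots,x_K)\in\CS^{K+1}$, put
\[
P(\bx)=\prod_{j=1}^KP(x_{j-1},x_j),\qquad b(\bx)=\#\{1\leq j\leq K:x_{j-1}=x_j=0\}.
\]

\begin{lemma}\label{lem:typical}
For each $K\geq1$ there is a set $\CT\subset\CS^{K+1}$ with $|\CT|\leq|R|^{5K}$, on which $b(\bx)\geq cK$, and which contains a path of the stationary chain with probability $1-O(e^{-cK})$.
\end{lemma}

\begin{proof}
Write $r_j=r(x_j)$, and define $\CT$ by the conditions
\[
P(\bx)>0,\qquad r_0\leq K^{1/2},\qquad \sum_{j<K}r_j\leq3K,\qquad b(\bx)\geq cK.
\]
There are at most $|R|^K$ choices of $x_0$, and $P(\bx)\geq|R|^{-4K}$ by Lemma \ref{lem:basic}. This bounds $|\CT|$.

The second condition fails with probability $O(p^{-K/2})$. For the third, let $\Lambda(r)=p^{r^2/4}$, which has finite $\pi_\sym$-mean. We have
\[
(P_\sym\Lambda)(r)\leq p^{(r-1)^2/4}+p^{-r}p^{(r+1)^2/4}=2p^{1/4-r/2}\Lambda(r).
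\]
Iterating gives $\BE\,p^{\frac12\sum_{j<K}r_j}\ll(2p^{1/4})^K$. So the third condition fails with probability $O(2^{-K/4})$.

When the third condition holds, $r_j\leq6$ for at least $K/2$ indices $j<K$. From any such state, with probability at least $2^{-7}$, the chain makes a step from $0$ to $0$ within seven steps. Apply Chernoff's bound to the first $\lfloor K/15\rfloor$ successive visits to $\{r\leq6\}$ that are spaced at least seven steps apart. For small $c$, this gives the last condition with probability $1-O(e^{-cK})$.
\end{proof}

\section{Marked matrices}\label{sec:marked}
\subsection{The limiting profile}
Let $I$ be a finite set. A \emph{marked matrix} is a symmetric matrix $M$ over $R$ whose index set contains $I$. Its \emph{profile} is the function
\[
\Sym_I(R)\to\CS,\qquad B\mapsto[M+B],
\]
where $B$ is extended by zero. The profile is unchanged by taking the Schur complement of an invertible unmarked block, and by adding multiples of unmarked rows and columns to other rows and columns. When we border a marked matrix, the new index is unmarked.

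Choose $M_0$ with $[M_0]$ distributed according to $\pi$. Choose a matrix $Y$ with $|I|$ columns and a symmetric matrix $\Sigma$ of size $|I|$, independently and uniformly. Put
\[
\CM=\begin{pmatrix}M_0&Y&0\\Y^\top&\Sigma&1\\0&1&0\end{pmatrix},
\]
where the last block is marked by $I$. Let $\Phi$ be the profile of $\CM$, and $\Pi_I$ the distribution of $\Phi$. As in Lemma \ref{lem:basic}, the choice of the representative $M_0$ does not affect $\Pi_I$. The distribution $\Pi_I$ is invariant under changes of basis of $R^I$, since these can be absorbed in $Y$ and $\Sigma$.

If $B=VV^\top$, then $\CM+B$ is a Schur complement in the matrix obtained from $\CM$ by adjoining the columns $V$ and the corner $-1$. In that matrix, eliminate instead the block $\left(\begin{smallmatrix}\Sigma&1\\1&0\end{smallmatrix}\right)$, whose inverse is $\left(\begin{smallmatrix}0&1\\1&-\Sigma\end{smallmatrix}\right)$. After a change of signs, we get
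\begin{equation}\label{eq:profile}
\Phi(VV^\top)=\left[\begin{pmatrix}M_0&YV\\V^\top Y^\top&V^\top\Sigma V-1\end{pmatrix}\right],\qquad \Phi(0)=[M_0].
\end{equation}

We also need the following observation. When $\CM$ is bordered, the marked entries of the new row can be cleared using the middle rows and columns. The other new entries remain uniform and independent of $\CM$. Hence, given $\CM$,
\begin{equation}\label{eq:clear}
\parbox{0.8\textwidth}{the profile of a bordering of $\CM$ has the same distribution if the marked entries of the new row and column are set to zero.}\tag{$\ast$}
\end{equation}

\begin{lemma}\label{lem:mix}
Let $S_0$ be a marked matrix of size at most $d$. After $S_0$ is bordered $T$ times, the distribution of its profile is at $tv$ distance at most
\[
2\big(|R|^{d^2}p^{-T}\big)^{1/2}+2\pi(r>d-2|I|)
\]
from $\Pi_I$.
\end{lemma}

\begin{proof}
By adding an unmarked identity block, we may assume that $S_0$ has size $d$. Write the bordered matrix as $\left(\begin{smallmatrix}S_0&C\\C^\top&U\end{smallmatrix}\right)$. Apply the congruence $\left(\begin{smallmatrix}1&Z\\0&1\end{smallmatrix}\right)$, with $Z$ uniform and independent. It preserves the profile and gives
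\[
\begin{pmatrix}S_0+ZC_1^\top+C_1Z^\top-ZUZ^\top&C_1\\C_1^\top&U\end{pmatrix},\qquad C_1=C+ZU.
\]
Here $Z,C_1,U$ are independent and uniform. Let $Q\neq0$, and let $Z'$ be an independent copy of $Z$. Averaging over $C_1$ and the diagonal of $U$ gives
\begin{multline*}
\BE_{C_1,U}\left|\BE_Z\,\chi\big(\langle Q,ZC_1^\top+C_1Z^\top-ZUZ^\top\rangle\big)\right|^2\\
\leq\Prob\big(\dot QZ_j=\dot QZ_j'\text{ and }Q(Z_j)=Q(Z_j')\text{ for all columns }j\big)\leq p^{-T}.
\end{multline*}
For the last inequality, note that either $\dot Q\neq0$, or $Q$ is a nonzero additive map. Thus the transformed matrix is within $(|R|^{d^2}p^{-T})^{1/2}$ of uniform, whatever $S_0$ is.

By \eqref{eq:clear}, bordering $\CM$ amounts to bordering $M_0$ and adding a uniform row to $Y$. Since $\pi P=\pi$, this preserves $\Pi_I$. Now compare $S_0$ with $\CM$, which can be taken of size $r([M_0])+2|I|$.
\end{proof}

\subsection{Adding edges}
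For a pair $f=\{i,j\}\subset I$, let $v_f\in R^I$ be the difference of the two basis vectors. For a multiset $A$ of pairs, write $\Phi(A)=\Phi(\sum_{f\in A}v_fv_f^\top)$. An edge of a multigraph is a \emph{bridge} if it lies on no cycle. Two parallel edges count as a cycle.

\begin{lemma}\label{lem:bridge}
Let $f$ be a bridge of a multigraph $F$ on $I$, and let $A\subset F-f$. Given the values of $\Phi$ on all sub-multisets of $F-f$, the class $\Phi(A+f)$ has distribution $P(\Phi(A),\cdot)$.
\end{lemma}

\begin{proof}
There is a linear form on $R^I$ which is $1$ on $v_f$ and vanishes on the vectors of the other edges. After a change of basis, we may therefore assume that $v_f$ is the last basis vector, and that the other edge vectors lie in the span of the remaining basis vectors.

Let $\CM'$ be $\CM$ with the last middle index and the last marked index deleted. If $B$ does not involve the last coordinate, then eliminating these two indices shows that $[\CM+B]=[\CM'+B]$. So the given values depend only on $\CM'$. In $\CM+B+v_fv_f^\top$, eliminate the last marked index, whose diagonal entry is $1$. The result is $\CM'+B$ with one new row and column. The new marked entries are zero, and the other new entries are uniform and independent of $\CM'$. Apply \eqref{eq:clear} to $\CM'$.
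\end{proof}

In particular, if $f_1,\dots,f_K$ are the edges of a forest, then $(\Phi(f_1,\dots,f_j))_{0\leq j\leq K}$ is a path of the stationary chain.

The next lemma is the source of the power saving. For $x,y\in\CS$, put
\[
\xi(x,y)=\delta_y-P(x,\cdot).
\]
We regard this as a vector of norm at most $2$ in the unweighted real Hilbert space $\ell^2(\CS)$.

\begin{lemma}\label{lem:forget}
There is $0<\kappa<1$, depending only on $R$, with the following property. Let $f_1,\dots,f_K$, $f_1',\dots,f_K'$ and $f$ be distinct edges of a forest on $I$. Put
\[
\bX=(\Phi(f_1,\dots,f_j))_{0\leq j\leq K},\qquad \xi=\xi\big(\Phi(f_1,\dots,f_K),\Phi(f_1,\dots,f_K,f)\big).
\]
Define $\bX'$ and $\xi'$ in the same way from the $f_j'$ and the same $f$. Then for every $\bx\in\CS^{K+1}$,
\[
0\leq\BE\left[\mathbf 1_{\bX=\bX'=\bx}\langle\xi,\xi'\rangle\right]\ll\pi(x_0)P(\bx)^2\kappa^{2b(\bx)}.
\]
\end{lemma}

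\begin{proof}
The edge vectors of a forest extend to a basis of $R^I$. By \eqref{eq:profile}, the classes in question are therefore those of principal submatrices of a single matrix. It is $M_0$ bordered $2K+1$ times, with the new rows indexed by the edges.

Let $\CF$ record the principal submatrix on $M_0$ and $f$. Given $\CF$, the pairs $(\bX,\xi)$ and $(\bX',\xi')$ depend on disjoint sets of entries, so they are independent and identically distributed. Also $\Prob(\bX=\bx\mid\CF)=P(\bx)$ when $[M_0]=x_0$. We may assume $P(\bx)>0$, and the expectation equals
\[
P(\bx)^2\,\BE\left[\mathbf 1_{[M_0]=x_0}\left\|\BE[\xi\mid\CF,\bX=\bx]\right\|^2\right].
\]
It suffices to bound the norm by $O(\kappa^{b(\bx)})$, and we may assume $b(\bx)\geq1$.

Discard the primed rows. Expose the rows $f_1,\dots,f_K$ in turn, each together with its entry in column $f$. Whenever $x_j=0$, the block on $M_0,f_1,\dots,f_j$ is invertible. Pass to its Schur complement, and let $\sigma_j$ be the $(f,f)$ entry. This entry is determined by what has been exposed, while the other entries of the Schur complement are uniform and independent of what has been exposed.

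Thus the zeros of $\bx$ cut the exposure into independent segments, and the event $\bX=\bx$ imposes a separate condition on each. None of these conditions involves column $f$. If $j<j'$ are consecutive zeros, then $\sigma_{j'}-\sigma_j$ depends only on the segment between them. If moreover $j'=j+1$, this difference is distributed as $-t^2/u$, with $t\in R$ and $u\in R^\times$ independent and uniform. The variable $t^2/u$ takes the values $0$ and $1$ with positive probability. So its nontrivial Fourier coefficients have modulus at most some $\kappa<1$.

Let $j$ be the last zero of $\bx$. Given $\CF$ and $\bX=\bx$, the distribution of $\sigma_j$ is then within $|R|^{1/2}\kappa^{b(\bx)}$ of uniform, and $\sigma_j$ is independent of the other entries of the last Schur complement. In that Schur complement, the block on $f_{j+1},\dots,f_K$ has class $x_K$, and the off-diagonal entries of column $f$ are uniform and independent of this block. If $\sigma_j$ were uniform, the final class would have distribution exactly $P(x_K,\cdot)$. This proves the bound.
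\end{proof}

\section{Laplacians with marked vertices}\label{sec:lap}
Put $\ell=\log n$. In this section we prove that the profile of a random Laplacian has distribution close to $\Pi_I$.

\begin{theorem}\label{thm:marked}
Suppose $\frac12n\ell^{25}\leq m\leq N-\frac12n\ell^{25}$. Let $I$ be a set of vertices and $F$ a set of pairs in $I$, with $|I|,|F|\leq\ell$. Let $\Gamma$ be uniform among the graphs with $m$ edges that contain no pair in $F$, and choose the sink outside $I$. Then the distribution of the profile of $L(\Gamma)\bmod p^a$ is within $O(n^{-10})$ of $\Pi_I$.
\end{theorem}

\subsection{Vectors close to the kernel}
Set
\[
\rho=m/N,\quad \beta=\min(\rho,1-\rho)\geq\ell^{25}/n,\quad d=\lceil\ell^3\rceil,\quad T=\lceil\ell^7\rceil,\quad s=\lceil\ell^{22}\rceil.
\]
Let $o$ be the sink, and fix a set $J$ of $T$ vertices outside $I\cup\{o\}$. Let $W$ be the complement of $J\cup\{o\}$, and put $L=L(\Gamma)$ and $L'=L[W]$. For $i\in W$, let $h_i$ and $k_i$ be the numbers of neighbors of $i$ in $W$ and in $J\cup\{o\}$, respectively. Call $i$ \emph{active} if $1\leq k_i\leq T$.

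\begin{lemma}\label{lem:good}
With probability $1-O(e^{-c\ell^3})$, the following hold.
\begin{enumerate}
\item At least $\beta n/4$ vertices are active.
\item The corank of $L'$ modulo $p$ is at most $d/2$.
\item If $0\neq y\in R^W$ and $L'y$ has at most $2s$ nonzero entries, then $y$ is nonzero at more than $2s$ active vertices.
\item If $p=2$, $y\in\BF_2^W$ and $L'y+h$ has at most $2s$ nonzero entries, then $y$ is nonzero at more than $2s$ active vertices.
\end{enumerate}
\end{lemma}

\begin{proof}
A graph in $G(n,\rho)$ has $m$ edges and avoids $F$ with probability at least $(N+1)^{-1}N^{-\ell}=e^{-O(\ell^2)}$. So we may work in $G(n,\rho)$. There, the vertices of $W$ are active independently with probability at least $\beta$, which gives (1). Condition on the edges leaving $W$, and assume (1). In (3), we may multiply $y$ by a power of $p$, so it suffices to treat $y\in\BF_p^W$.

For $y\in\BF_p^W$, let $t(y)$ be the number of coordinates outside a largest level set of $y$. At most $p(np)^t$ vectors have $t(y)=t$. Put $t_0=n/\ell^2$, and fix $w\in\BF_p^W$.

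Suppose first that $t(y)\geq t_0$. An edge $\{i,j\}\subset W$ contributes $(u_i-u_j)(y_i-y_j)$ to $u^\top L'y$. By Fourier inversion,
\[
\Prob(L'y=w)\leq p^{-|W|}\sum_{u\in\BF_p^W}\exp\big(-c\beta\,\#\{\{i,j\}:y_i\neq y_j,\ u_i\neq u_j\}\big).
\]
Split $W$ into a largest level set of $y$ and its complement. Let $t_0\leq n_1\leq n_2$ be the sizes of the two parts, and let $\gamma n_1n_2$ be the number of pairs between them with $u_i\neq u_j$. The most frequent value of $u$ on the larger part has frequency $\gamma_2\geq1/p$ there, and some frequency $\gamma_1$ on the smaller part. Then $\gamma\geq1-\gamma_2$ and $\gamma\geq\gamma_2(1-\gamma_1)$. Hence $t(u)\leq(p+1)\gamma n_2$, and the number of pairs in the exponent is at least $t_0t(u)/(p+1)$. Since $\beta t_0\geq\ell^{23}$, we obtain
\begin{equation}\label{eq:spread}
\Prob(L'y=w)\ll p^{-|W|}\qquad\text{if }t(y)\geq t_0.
\end{equation}

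Suppose next that $1\leq t(y)=t<t_0$. The entries of $L'y$ on the largest level set are independent. Each is a constant plus a combination of $t$ edge indicators with nonzero coefficients. So each takes any given value with probability at most $p^{-1}+(1-p^{-1})e^{-c\beta t}$. Therefore
\begin{equation}\label{eq:sparse}
\sum_{1\leq t(y)<t_0}\Prob(L'y=w)\leq\sum_{1\leq t<t_0}p(np)^te^{-cn\min(\beta t,1)}\ll e^{-c\beta n}.
\end{equation}

With $w=0$, these two bounds give $\BE|\ker(L'\bmod p)|\ll1$, and (2) follows from Markov's inequality. For (3), there are $e^{O(s\ell)}$ choices of $w$. At most $e^{O(s\ell)}p^{|W|-\beta n/4}$ vectors $y$ are nonzero at no more than $2s$ active vertices, and no nonzero constant vector is among them. As $s\ell=o(\beta n)$, part (3) follows from \eqref{eq:spread} and \eqref{eq:sparse}.

For (4), an edge $\{i,j\}\subset W$ contributes $(u_i+u_j)(y_i+y_j+1)$ to $u^\top(L'y+h)$. So the Fourier bound for $2^{|W|}\Prob(L'y+h=w)$ is a product over the two level sets of $y$. A level set of size $n_1$ contributes $\sum_j\binom{n_1}je^{-c\beta j(n_1-j)}$. This is at most $3$ if $n_1\geq t_0$, and at most $2^{t_0}$ otherwise. Thus the analogue of \eqref{eq:spread} holds, and the vectors with $t(y)<t_0$ contribute at most $e^{O(t_0\ell)}2^{-|W|}$ in total. We conclude as for (3).
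\end{proof}

\subsection{Equidistribution of the Schur complement}
\begin{proof}[Proof of Theorem \ref{thm:marked}]
Condition on the graphs induced on $W$ and on $J\cup\{o\}$, and on the numbers $k_i$. These data determine $L'$, and we assume that they satisfy Lemma \ref{lem:good}. The neighborhoods in $J\cup\{o\}$ of the vertices $i\in W$ are now independent uniform subsets of sizes $k_i$. Let $z_i\in\{0,1\}^J$ indicate the neighbors of $i$ in $J$.

Let $i$ be active, and let $\theta\in R^J$ have $\theta_j\neq0$. With probability at least $2/(T+1)$, exactly one of $j$ and $o$ is a neighbor of $i$. Exchanging them then changes $\theta\cdot z_i$ by $\pm\theta_j$. Hence
\begin{equation}\label{eq:active}
|\BE\chi(\theta\cdot z_i)|\leq e^{-c/T},\qquad \max_{t\in R}\Prob(\theta\cdot z_i=t)\leq e^{-c/T}.
\end{equation}

Choose $W_0\subset W\setminus I$ as large as possible with $L[W_0]$ invertible over $R$, and put $W_1=W\setminus W_0$. By Lemma \ref{lem:good}(2), $|W_1|\leq d/2+2|I|\leq d$. Let $H$ be $L[W_0]^{-1}$, extended by zero to $W\times W$. Let $S$ be the Schur complement of $L[W_0]$ in $L$. It is indexed by $W_1\cup J$, it has the same profile as $L$, and $S[W_1]$ is fixed by the conditioning. We show that the other entries of $S$ are nearly uniform.

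A character of these entries is given by vectors $\lambda_i\in R^J$ for $i\in W_1$, and a quadratic form $Q$ on $R^J$. Extend $\lambda$ by zero to a $W\times J$ matrix, and put $y=\lambda-HL'\lambda$. Then $y=\lambda$ on $W_1$, and $L'y=0$ on $W_0$. Let $q=(q_{jj})_{j\in J}$. The $J$-part of row $i\in W$ of $L$ is $-z_i$, and $L[J]$ is a fixed matrix plus $\diag(\sum_iz_i)$. Hence, up to a constant factor, the character equals $\chi(\phi)$, where
\[
\phi=\sum_{i\in W}\big((q-y_i)\cdot z_i-H_{ii}Q(z_i)\big)-\sum_{i<i'}H_{ii'}\,z_i^\top\dot Qz_{i'}.
\]
We claim that $|\BE\chi(\phi)|\ll e^{-cs/T}$ whenever $(\lambda,Q)\neq0$.

\emph{Case $Q=0$.} Some column of $y$ is nonzero, and its image under $L'$ is supported on $W_1$. The claim follows from Lemma \ref{lem:good}(3), \eqref{eq:active} and independence.

\emph{Case $\dot Q\neq0$.} Choose a set $W_2\subset W_0$ of $s$ active vertices, and let $z_i'$ be independent copies of the $z_i$. Applying the Cauchy-Schwarz inequality twice gives
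\[
|\BE\chi(\phi)|^4\leq\BE\prod_{i\in W\setminus W_2}\left|\BE_{z_i}\chi(\theta_i\cdot z_i)\right|^2,\qquad \theta_i=\sum_{i'\in W_2}H_{ii'}\dot Q(z_{i'}-z_{i'}').
\]
Suppose that row $j$ of $\dot Q$ is nonzero. The $j$-th coordinates of the $\theta_i$ form the vector $H\zeta$, where $\zeta$ is supported on $W_2$ and $\zeta_{i'}=(\dot Q(z_{i'}-z_{i'}'))_j$. By \eqref{eq:active}, $\Prob(\zeta=0)\leq e^{-cs/T}$. If $\zeta\neq0$, then $H\zeta\neq0$, and $L'H\zeta$ is supported on $W_1\cup W_2$. By Lemma \ref{lem:good}(3), $\theta_i\neq0$ for at least $s$ active vertices outside $W_2$. The claim follows from \eqref{eq:active}.

\emph{Case $Q\neq0$ and $\dot Q=0$.} Then $p=2$, $2q=0$ and $Q(z_i)=q\cdot z_i$. So $\phi=\sum_i\theta_i\cdot z_i$, with $\theta_i=(1-H_{ii})q-y_i$. Choose $j$ with $q_{jj}=2^{a-1}$, and let $\vartheta\in R^W$ be the vector of $j$-th coordinates of the $\theta_i$. For $i\in W_0$, we have $\sum_{i'}L'_{ii'}=k_i$ and
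\[
\sum_{i'}L'_{ii'}H_{i'i'}\equiv(L'HL')_{ii}=L'_{ii}=h_i+k_i\pmod 2.
\]
Thus $L'\vartheta=2^{a-1}h$ on $W_0$. If $2\vartheta\neq0$, apply Lemma \ref{lem:good}(3) to $2\vartheta$. Otherwise, apply Lemma \ref{lem:good}(4) to $\vartheta/2^{a-1}$. In both cases $\theta_i\neq0$ at more than $2s$ active vertices, and the claim follows.

There are $e^{O(T^2)}=e^{O(\ell^{14})}$ characters, while $s/T\gg\ell^{15}$. So, up to an error $O(e^{-c\ell^{15}})$ in $tv$ distance, $S$ is obtained by bordering $S[W_1]$ a total of $T$ times. Since $d^2=o(T)$, Lemma \ref{lem:mix} completes the proof.
\end{proof}

\section{Jacobians along the random graph process}\label{sec:process}
\subsection{One step given the history}
For $m\in\CI_n$, put $\om=N-m$ and
\[
\Delta_m:=\BE\left[\xi(X_m,X_{m+1})\mid X_j,\ j\in\CI_n,\ j\leq m\right].
\]
Thus the distribution of $X_{m+1}$ given the history is $P(X_m,\cdot)+\Delta_m$.

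\begin{lemma}\label{lem:step}
Uniformly for $m\in\CI_n$, we have $\BE\|\Delta_m\|^2\ll n^{-c}/\om$.
\end{lemma}

\begin{proof}
Let $K=\lfloor\ell/(20\log|R|)\rfloor$, $\bX=(X_{m-K},\dots,X_m)$ and $\xi=\xi(X_m,X_{m+1})$. Put
\[
D=\BE[\xi\mid\Gamma_m],\qquad \Delta=\BE[\xi\mid\Gamma_{m-K},\bX].
\]
The graph process is a Markov chain. Hence $\Delta$ is a conditional expectation of $D$, and $\Delta=\BE[\xi\mid\Gamma_0,\dots,\Gamma_{m-K},\bX]$. In turn, $\Delta_m$ is a conditional expectation of $\Delta$. By the inequalities of Jensen and H\"older,
\begin{equation}\label{eq:holder}
\BE\|\Delta_m\|^2\leq\BE\|\Delta\|^2\leq(\BE\|\Delta\|)^{2/3}(\BE\|D\|^4)^{1/3}.
\end{equation}

We estimate both factors by taking several conditionally independent continuations of one graph. Two facts will be used.
\begin{itemize}
\item Given all the added edges, the initial graph is uniform among the graphs of its size that avoid them. By Theorem \ref{thm:marked}, we may then compute with $\Phi$, at the cost of an error $O(n^{-10})$.
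\item Given which of the added edges coincide, the distinct ones form a uniform sequence of distinct pairs. This holds because the joint distribution is invariant under all permutations of the $N$ pairs.
\end{itemize}

\emph{The fourth moment.} Continue $\Gamma_m$ by one edge in four independent ways. Then
\[
\BE\|D\|^4=\BE\big[\langle\xi^{(1)},\xi^{(2)}\rangle\langle\xi^{(3)},\xi^{(4)}\rangle\big].
\]
If the multigraph of the four edges has a bridge, the corresponding expectation for $\Phi$ vanishes by Lemma \ref{lem:bridge}. Otherwise the edges are equal in pairs, or form a triangle with one doubled edge, or form a $4$-cycle. These cases have probabilities $O(\om^{-2})$, $O(\om^{-1}n^{-3})$ and $O(n^{-4})$. Since $\om\leq n^2$,
\begin{equation}\label{eq:four}
\BE\|\Delta\|^4\leq\BE\|D\|^4\ll\om^{-2}.
\end{equation}

\emph{The first moment.} For $\bx\in\CS^{K+1}$, let $A(\bx)=\BE[\mathbf 1_{\bX=\bx}\,\xi\mid\Gamma_{m-K}]$. Then
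\[
\BE\left[\mathbf 1_{\bX=\bx}\|\Delta\|\right]=\BE\|A(\bx)\|.
\]
Continue $\Gamma_{m-K}$ in two independent ways, by edges $f_1,\dots,f_{K+1}$ and $f_1',\dots,f_{K+1}'$. We have
\[
\BE\|A(\bx)\|^2=\BE\left[\mathbf 1_{\bX=\bX'=\bx}\langle\xi,\xi'\rangle\right].
\]
The added edges contain a cycle of length at least three with probability at most
\[
\sum_{j\geq3}n^j\left(\frac{2K+2}{N}\right)^j\ll\frac{K^3}{n^3}.
\]
There are two or more coincidences $f_i=f_j'$ with probability $O(K^4\om^{-2})$. Since $n\leq\om\leq n^2$, both probabilities are $O(K^4/(n\om))$.

Exclude these two events. If $f_{K+1}\neq f_{K+1}'$, then one of these two edges is a bridge, and the expectation for $\Phi$ vanishes by Lemma \ref{lem:bridge}. The event $f_{K+1}=f_{K+1}'$ has probability at most $1/\om$, and on it Lemma \ref{lem:forget} applies. Therefore
\[
\BE\|A(\bx)\|^2\ll\om^{-1}\left(\pi(x_0)P(\bx)^2\kappa^{2b(\bx)}+K^4/n\right).
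\]
Now $A(\bx)$ vanishes unless $X_{m-K}=x_0$, an event of probability $\pi(x_0)+O(n^{-10})$. By the Cauchy-Schwarz inequality,
\[
\BE\|A(\bx)\|\ll\om^{-1/2}\left(\pi(x_0)P(\bx)\kappa^{b(\bx)}+K^2n^{-1/2}\right).
\]
Sum this over the set $\CT$ of Lemma \ref{lem:typical}, which has at most $n^{1/4}$ elements. We get
\[
\BE\left[\mathbf 1_{\bX\in\CT}\|\Delta\|\right]\ll\om^{-1/2}\left(\kappa^{cK}+K^2n^{-1/4}\right)\ll\om^{-1/2}n^{-c}.
\]

The edges $f_1,\dots,f_K$ form a forest with probability $1-O(K^3n^{-3})$. So Theorem \ref{thm:marked} and Lemmas \ref{lem:typical} and \ref{lem:bridge} give $\Prob(\bX\notin\CT)\ll n^{-c}$. By \eqref{eq:four} and H\"older's inequality, the event $\bX\notin\CT$ also contributes $O(\om^{-1/2}n^{-c})$ to $\BE\|\Delta\|$. The lemma now follows from \eqref{eq:holder} and \eqref{eq:four}.
\end{proof}

\subsection{The entire history}
\begin{proof}[Proof of Theorem \ref{thm:main}]
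Let $\nu$ be the distribution of the chain with transition matrix $P$ and the same initial distribution as $\mu_n$. Theorem \ref{thm:marked} with $I=\emptyset$ gives $\|\nu-\nu_n\|_{tv}\ll n^{-10}$.

Put $r_*=3(\log_pn)^{1/2}$. Under $\nu$, the path visits $\{r>r_*\}$ with probability $O(Np^{-r_*^2/2}+n^{-10})=O(n^{-2})$. Let $\mu^*$ and $\nu^*$ be the distributions, under $\mu_n$ and $\nu$, of the path frozen at its first such visit. Freezing does not change the other paths, so
\[
\|\mu_n-\nu\|_{tv}\leq2\|\mu^*-\nu^*\|_{tv}+O(n^{-2}).
\]

By Lemma \ref{lem:basic}(2), $\Delta_m$ is supported on the states $y$ with $P(X_m,y)>0$. Use the chain rule for relative entropy, and bound each term by the $\chi^2$ divergence. Lemmas \ref{lem:basic}(1) and \ref{lem:step} give
\[
\mathrm{KL}(\mu^*\,\|\,\nu^*)\leq\sum_{m\in\CI_n}\BE\Big[\mathbf 1_{r(X_m)\leq r_*}\sum_y\frac{\Delta_m(y)^2}{P(X_m,y)}\Big]\ll|R|^{r_*+1}n^{-c}\sum_{m\in\CI_n}\frac1{N-m}.
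\]
Here $|R|^{r_*+1}=n^{o(1)}$, and the last sum is $O(\log n)$. Pinsker's inequality completes the proof.
\end{proof}

\subsection{Error terms}
By Lemma \ref{lem:typical}, the return time of the chain $P$ to $0$ has an exponential tail. Hence the central limit theorem for Markov chains \cite[Chapter 17]{MT} applies to every bounded real function $\varphi$ on $\CS$ of $\pi$-mean zero. The limiting variance is
\begin{equation}\label{eq:gk}
\|\varphi\|^2+2\sum_{t\geq1}\langle\varphi,P^t\varphi\rangle,
\end{equation}
computed in $L^2(\pi)$. It also equals $\pi(0)$ times the mean square of the sum of $\varphi$ over one excursion from $0$. By Theorem \ref{thm:main}, the same limit theorem holds for $\sum_{m\in\CJ_n}\varphi(X_m)$.

\begin{proof}[Proof of Corollary \ref{cor:error}]
Suppose $p^jG=0$, and take $a=2j+1$. Let $M$ and $M'$ be symmetric matrices over $\BZ_p$ with $M'\equiv M\pmod{p^a}$, and suppose that $M$ has cokernel $(G,\omega)$. Since $p^jM^{-1}$ is integral, $M^{-1}M'\equiv1\pmod p$. So $M$ and $M'$ have the same column span. Moreover, $M^{-1}-M'^{-1}=M^{-1}(M'-M)M'^{-1}$ is integral, so they define the same pairing.

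Congruences and invertible summands lift from $R$ to $\BZ_p$. Therefore having cokernel $(G,\omega)$ depends only on the stable class modulo $p^a$. By Lemma \ref{lem:basic}(4), the $\pi$-measure of the corresponding subset of $\CS$ is the limiting probability that a Haar symmetric matrix has cokernel $(G,\omega)$. This is $w(G,\omega)$ by \cite[Theorem 2]{CKLPW}.

Let $\varphi$ be the indicator function of this subset minus $w(G,\omega)$. Since $0<w(G,\omega)<1$, the excursion of length one has nonzero sum. So the limiting variance is positive, which proves the first assertion. For the second, take $\CJ_n=\CI_n$, and note that only $O(n\ell^{25})$ times lie outside $\CI_n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:variance}]
Take $a=1$. By \cite[Section 4.3]{XZ}, $\varphi$ is the orthogonal sum of the $\varphi_\lambda$ with $\lambda=\pm p^{-k}$, $k\geq1$. Substituting in \eqref{eq:gk} gives the first formula.

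For the second, write $\alpha=\alpha(p)$ and $\alpha_j=\prod_{i=1}^j(1-p^{1-2i})$. By \cite[Theorem 2]{CKLPW} for the trivial group, $P^t(0,0)=\alpha_{\lceil t/2\rceil}$. Hence \eqref{eq:gk}, for $\varphi=\mathbf 1_{\{0\}}-\alpha$, equals
\[
\alpha(\alpha_0-\alpha)+4\alpha\sum_{j\geq1}(\alpha_j-\alpha).
\]
Euler's identity gives
\[
\frac{\alpha_j}{\alpha}=\prod_{i\geq0}\left(1-p^{-2j-1-2i}\right)^{-1}=\sum_{k\geq0}\frac{p^{-k(2j+1)}}{\eta_k(p^2)}.
\]
Summing the geometric series in $j$ yields \eqref{eq:var}.
\end{proof}

\begin{remark}
The negative eigenvalues of $P_\sym$ cause the parity effect noted in \cite{XZ}, and this effect is visible in graphs. Let $m,m+t\in\CI_n$ with $t$ fixed. Given $p\nmid\tau(\Gamma_m)$, the probability that $p\nmid\tau(\Gamma_{m+t})$ tends to $\alpha_{\lceil t/2\rceil}$. So the limit is the same after $2j-1$ new edges as after $2j$.
\end{remark}

\begin{proof}[Proof of Corollary \ref{cor:max}]
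By Theorem \ref{thm:main}, we may work with the stationary chain $P_\sym$ over $|\CI_n|\sim N$ steps. If $h$ stays bounded, both the probability and the exponential tend to zero. So let $h\to\infty$. By the gambler's ruin formula for a birth and death chain, an excursion from $0$ reaches $h$ with probability
\[
\Big(\pi_\sym(0)\sum_{j=1}^h\frac1{\pi_\sym(j)(1-p^{-j})}\Big)^{-1}\sim\frac{\pi_\sym(h)}{\pi_\sym(0)}.
\]
The excursions are independent. For any $\epsilon>0$, their number lies between $(1-\epsilon)\pi_\sym(0)N$ and $(1+\epsilon)\pi_\sym(0)N$ with probability tending to one. Letting $\epsilon\to0$ gives the formula. The last assertion follows because $\pi_\sym(h+1)/\pi_\sym(h)\to0$ and $\pi_\sym(h)\asymp p^{-h(h+1)/2}$.
\end{proof}

\end{document}
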